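\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Gal}{\operatorname{Gal}}

\begin{document}
\title{The closure of piecewise quadratic functions under sums and conjugates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Convex piecewise linear-quadratic (PLQ) functions can be computed with exactly because their sums, positive multiples and conjugates are again PLQ. This fails for nonconvex bivariate PLQ functions, and new families of formulas have been derived to describe their conjugates. We prove that such an enlargement cannot close up. Take a class of lower semicontinuous, piecewise analytic functions with convex domains in $\R^d$, $d\ge2$, that contains the convex PLQ functions and is closed under the three operations. Suppose that its pieces come from countably many smooth formulas with a bounded number of parameters, or that they have closed forms (nested radicals, exponentials, integrals and solutions of linear differential equations of bounded order). Then every member is a convex PLQ function, apart from nonconvex functions whose domain lies in a line.

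We also find what nonconvex bivariate PLQ functions generate in one variable: a convex Lipschitz function on a compact interval arises from them by finitely many operations if and only if it is semialgebraic.
\end{abstract}

\section{Introduction}
Computational convex analysis builds its transforms from a few operations. The Moreau envelope, the proximal average and the closed convex envelope are all finite combinations of sums, positive multiples and Legendre--Fenchel conjugates (see the survey~\cite{Lucet10}). To compute such combinations exactly, one needs a class of finitely described functions that the three operations do not leave.

The convex piecewise linear-quadratic (PLQ) functions form such a class in every dimension~\cite[10.22 and 11.14]{RW}. They were proposed as a computational model in~\cite{LBT}, and their conjugate is computed in linear time in one and two variables~\cite{LBT,HL}. In one variable convexity can be dropped, since the convex envelope of a PLQ function is PLQ~\cite{GL}.

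In two variables it cannot. The convex envelope of $x_1x_2$ over a polygon has rational pieces~\cite{Locatelli}. Kumar and Lucet~\cite{KL} conjugated those pieces and found parabolic edges and expressions with square roots, with explicit formulas for the biconjugate and for piecewise rational functions as the long-term goal. Karmarkar and Lucet~\cite{KaL} continue the computation up to the biconjugate, for which they report rational pieces. Each of these works applies one more operation and lists the formulas that appear.

Symbolic packages~\cite{BvM,BH,LLT} instead use classes defined by piecewise smoothness, and leave the inversion of derivatives to a computer algebra system. That a given inverse may have no closed form is classical~\cite{Ritt,Khovanskii}, and Galois theory has been used to exclude radicals in geometric optimization~\cite{Bajaj}. Such examples defeat a particular list of formulas. They leave open whether some other list is closed under the operations.

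We call \emph{model} a class of lower semicontinuous functions with convex domains that contains the convex PLQ functions and is closed under the three operations. Our first result (Theorem~\ref{t:rigid}) concerns piecewise analytic models on $\R^d$, $d\ge2$. If such a model is finitely parametrized, or if its pieces have closed forms of bounded order, then its convex members are PLQ and its nonconvex members have their domain in a line. So the two PLQ settings already in use, convex and univariate, are the only ones in which a model of either kind exists.

Our second result (Theorem~\ref{t:closure}) shows what replaces the formulas. A convex Lipschitz function on a compact interval is generated by the bivariate PLQ functions if and only if it is semialgebraic. The same holds if one starts from convex PLQ functions and also allows maxima. The closest result we know is Scheiderer's theorem~\cite{Scheiderer} that closed convex semialgebraic subsets of the plane are second-order cone representable. There the auxiliary variables may be coupled in any way, whereas each of our intermediate functions has only two variables.

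Section~\ref{s:pre} gives the definitions. Section~\ref{s:pieces} shows that a single function outside the two PLQ settings produces arbitrarily many independent pieces, and Section~\ref{s:forms} deduces that they cannot be described by formulas. Section~\ref{s:closure} treats the closure of the PLQ functions, and Section~\ref{s:conc} lists open questions.

\section{Preliminaries and notations}\label{s:pre}
We fix $d\ge2$. The indicator function of a set $P$ is $I_P$, the \emph{restriction} of $f$ to $P$ is $f+I_P$, and the conjugate is $f^*(s)=\sup_x[\langle s,x\rangle-f(x)]$. A function is \emph{PLQ} if its domain is a finite union of polyhedra on each of which it is a polynomial of degree at most two.

A \emph{model} is a set $\M$ of proper lower semicontinuous (lsc) functions $\R^d\to\R\cup\{+\infty\}$ with convex domains, which contains the convex PLQ functions, and contains $f+g$, $\lambda f$ and $f^*$ whenever $f,g\in\M$, $\lambda>0$ and the result is proper. It is \emph{large} if it contains a convex function that is not PLQ, or a nonconvex function whose domain is not contained in a line. The convex PLQ functions form a model that is not large. So do these functions together with the PLQ functions whose domain is a convex subset of a line.

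A function $f$ is \emph{piecewise analytic} if it is real analytic on each of finitely many connected subsets of $\dom f$, its \emph{pieces}, which are open in the affine hull of $\dom f$ and whose union is dense in $\dom f$. A model is piecewise analytic if its members are. The proper lsc semialgebraic functions with convex domains form a large piecewise analytic model, closed under maxima~\cite{BCR}.

A \emph{formula with $k$ parameters} is a $C^1$ function $\Phi(x,a)$ on an open subset of $\R^d\times\R^k$. A model is \emph{finitely parametrized} if there are $k$ and countably many such formulas with the following property: near each point of a dense subset of $\operatorname{int}\dom f$, every member $f$ agrees with some $\Phi(\cdot,a)$.

A univariate analytic function has a \emph{closed form of order $k$} at $y_0$ if its germ lies in the last term of a chain
\[
\C(y)=K_0\subset K_1\subset\dots\subset K_r
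\]
of fields of meromorphic germs at $y_0$, where $K_i$ is generated over $K_{i-1}$ by the derivatives (of all orders $\ge0$) of a solution $t_i$ of a monic homogeneous linear differential equation of order at most $k$ with coefficients in $K_{i-1}$. The case $k=2$ follows~\cite{Singer}. The length $r$ is not bounded. Radicals and exponentials are steps of order one. Logarithms, antiderivatives, and compositions with the error, Bessel and Gauss hypergeometric functions are steps of order two. A root of a polynomial of degree $k$ is a step of order at most $k$. Having a closed form of order $k$ passes to derivatives and to all nearby points.

A model \emph{has closed forms} if there is $k$ such that, for every member $f$ and all $x$ in a dense subset of $\operatorname{int}\dom f$, the function $t\mapsto f(x+te_1)$ has a closed form of order $k$ at $0$. Here $e_1$ is the first coordinate vector.

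\section{The pieces of a model}\label{s:pieces}
Given a model $\M$, we write $\U$ for the set of convex univariate functions $\varphi$ such that $x\mapsto\varphi(x_1)$ belongs to $\M$. We first check that $\U$ records everything that convex members do on lines.

\begin{lemma}[Lines]\label{l:lines}
The set $\U$ contains the convex PLQ functions and is closed under sums, positive multiples, conjugation and invertible affine substitutions. Moreover:
\begin{enumerate}
\item[(a)] $\varphi\circ\ell\in\M$ for $\varphi\in\U$ and every nonconstant affine function $\ell$ on $\R^d$;
\item[(b)] if $f\in\M$ is convex and $v\neq0$, then $t\mapsto f(b+tv)$ is in $\U$ when it is proper;
\item[(c)] if $d=2$ and $F\in\M$ is convex with compact domain, then $x\mapsto\min_yF(x,y)$ is in $\U$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $v\ne0$ let $\U_v$ be the set of convex $\varphi$ with $\varphi(\langle v,\cdot\rangle)\in\M$. For $f$ as in (b) and $\varphi(t)=f(b+tv)$ we have
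\[
(f+I_{b+\R v})^*(s)=\langle s,b\rangle+\varphi^*(\langle s,v\rangle),
\]
so $\varphi^*\in\U_v$. Taking $f=\varphi(\langle w,\cdot\rangle)$ and $b=0$ shows that conjugation exchanges $\U_w$ and $\U_v$ whenever $\langle v,w\rangle=1$. For linearly independent $w,w'$ there is $v$ with $\langle v,w\rangle=\langle v,w'\rangle=1$, hence $\U_w=\U_{w'}$. As $d\ge2$, all the sets $\U_w$ equal $\U$. This gives closure under conjugation, then (b), then affine substitutions and (a). Sums and multiples are clear. The conjugate of the function in (c) is $F^*(\cdot,0)$, so (c) follows from (b).
\qed\end{proof}

The curved edge found in~\cite{KL} is not special to $x_1x_2$. Any failure of convexity produces one.

\begin{proposition}[Nonconvex members]\label{p:nonconvex}
Let $f$ be lsc, piecewise analytic and nonconvex, with a convex domain that is not contained in a line. There is a convex PLQ function $g$, whose domain is a triangle, such that $(f+g)^*$ is finite and not PLQ.
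\end{proposition}
\begin{proof}
Work in the affine hull of $\dom f$, and let $U$ be the union of the pieces. We claim that some $b\in U$ and $a_0\in\dom f$ satisfy
\[
f(a_0)<f(b)+\langle\nabla f(b),a_0-b\rangle .
\]
Otherwise the supremum $F$ of the tangent affine functions at the points of $U$ is convex, $F\le f$, and $F=f$ on $U$. On the relative interior of $\dom f$, $F$ is continuous and $f$ is lsc, so $F=f$ there by density. Approaching any $x\in\dom f$ along a segment from the relative interior gives $f(x)\le\liminf F\le F(x)$. Then $f=F+I_{\dom f}$ is convex, a contradiction.

Choose a plane through $b$ and $a_0$ in the affine hull, with coordinates $(x,y)$ in which $b=(0,0)$ and $a_0=(1,0)$. Subtracting an affine function, we assume $f(0)=0$, $\nabla f(0)=0$ and $f(1,0)<0$. There are $\delta,C,M>0$ such that $u=f+My^2$ is analytic on $[-\delta,\delta]^2$ and satisfies $u_{yy}>0$ and $u\ge-Cx^2$ there. Let
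\[
\tau=\sup\Big\{\frac{-u(x,y)}{x+x^2}:0<x\le1,\ |y|\le\delta\Big\}>0 .
\]
The quotient is upper semicontinuous and is at most $Cx$ for $x\le\delta$, so $\tau$ is attained at a point $a=(\xi,\eta)$ with $\xi>0$. Let $T$ be the triangle with vertices $a$ and $(0,\pm\delta)$, and put $w=u+\tau(1+\xi)x$. Then
\[
w(x,y)\ge\tau x(\xi-x)\ \text{ on }T,\qquad w(a)=0 .
\]
The function $\varphi(y)=w(0,y)$ on $[-\delta,\delta]$ has $\varphi(0)=\varphi'(0)=0$ and $\varphi''>0$. Hence $w\ge0$ on $T$, with zeros only at $0$ and $a$.

For small $s$, the maximizers of $\langle s,z\rangle-w(z)$ over $T$ are therefore close to $0$ or to $a$. Near $a$ we have $w(z)\ge c\|z-a\|$ on $T$ for some $c>0$, so the best point there is $a$. Near $0$ we have $w_x\ge\tau/2$, so the best point there has $x=0$. Thus for small $s$,
\[
(w+I_T)^*(s)=\max\{\xi s_1+\eta s_2,\ \varphi^*(s_2)\}.
\]
This function is not differentiable along the curve $\xi s_1=\varphi^*(s_2)-\eta s_2$, on which $(\varphi^*)''>0$. A finite PLQ function is differentiable outside finitely many lines, so $(w+I_T)^*$ is not PLQ. Finally $w+I_T=f+g$ with $g$ as required. Its conjugate in $\R^d$ is, up to a linear term, the planar conjugate composed with a surjective linear map, so it is not PLQ either.
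\qed\end{proof}

\begin{proposition}[Convex members]\label{p:convex}
If a piecewise analytic model contains a convex function $f$ that is not PLQ, then some $\varphi\in\U$ is analytic with $\varphi'''\not\equiv0$ on an open interval.
\end{proposition}
\begin{proof}
The Moreau envelope $e=(f^*+\frac12\|\cdot\|^2)^*$ is a finite $C^1$ member of the model. If a third directional derivative of $e$ is nonzero at a point of a piece, we apply Lemma~\ref{l:lines}(b).

Otherwise $e$ is quadratic on each piece. By density and continuity there are finitely many distinct affine maps $A_i$ with $\nabla e(x)\in\{A_i(x)\}$ for all $x$. We argue as in~\cite{Scholtes}. For each pair $i\ne j$ take a hyperplane containing $\{A_i=A_j\}$. On an open cell of the resulting arrangement the $A_i$ take distinct values, so $\nabla e$ equals one of them throughout the cell. Hence $e$ is PLQ. Then so are $e^*$, $f^*=e^*-\frac12\|\cdot\|^2$ and $f=f^{**}$, a contradiction.
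\qed\end{proof}

The next lemma uses the classical link between finite-dimensional spaces of translates and exponential polynomials~\cite{AK}.

\begin{lemma}[Translates]\label{l:trans}
Let $g$ be analytic and not affine on an open interval, with $g'>0$. For $G=g$ or for $G=g^{-1}$, there is an open interval $J$ on which the translates $G(\cdot+a)$, $|a|<\varepsilon$, span a space of infinite dimension for all small $\varepsilon>0$.
\end{lemma}
\begin{proof}
Take $J$ with compact closure in the interval of definition of $G$. A finite-dimensional space of functions is closed under pointwise limits. If the span is finite-dimensional, it thus contains all derivatives of $G$. Then $G$ solves a linear differential equation with constant coefficients and extends to an entire function. If this happens for both $g$ and $g^{-1}$, the identity $g^{-1}\circ g=\mathrm{id}$ extends to $\C$. So $g$ is an injective entire function, hence affine.
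\qed\end{proof}

These three results combine as follows.

\begin{theorem}[Independent pieces]\label{t:indep}
Let $\M$ be a large piecewise analytic model. For every $n$ there are an open interval $J$ and $\varphi_0,\dots,\varphi_n\in\U$, analytic with $\varphi_i''>0$ on $J$, whose derivatives are linearly independent on $J$.
\end{theorem}
\begin{proof}
Propositions~\ref{p:nonconvex} and~\ref{p:convex} give $\varphi\in\U$ that is analytic and not quadratic on an interval. After adding $t^2$ we have $\varphi''>0$ there. Apply Lemma~\ref{l:trans} to $g=\varphi'$, whose inverse is $(\varphi^*)'$. The translates of $\varphi$ and of $\varphi^*$ belong to $\U$.
\qed\end{proof}

\begin{example}
The convex envelope of $x_1x_2$ over the triangle with vertices $(0,0)$, $(1,0)$, $(1,1)$ is the function $x_2^2/(x_2-x_1+1)$ studied in~\cite{KL}. On the line $x_2=1/2$ it equals $1/(6-4x_1)$. The derivatives of its translates have distinct poles, so they are independent.
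\end{example}

\section{Closed-form expressions}\label{s:forms}
We now conjugate a positive combination of the $\varphi_i$, which amounts to inverting a combination of their derivatives. As in~\cite{Khovanskii}, the obstruction to a closed form is monodromy. For a disc $\Delta\subset\C$, let $K_\Delta$ be the field of meromorphic functions on $\Delta$.

\begin{lemma}[Galois group]\label{l:galois}
For every $k$ there is $n\ge5$ with the following property. If a holomorphic germ $z$ at a point of a disc $\Delta$ is a root of a polynomial of degree $n$ with Galois group $S_n$ over $K_\Delta$, then $z$ has no closed form of order $k$.
\end{lemma}
\begin{proof}
By Jordan's theorem~\cite[\S36]{CR}, there is $j(k)$ such that every finite subgroup of $GL_k(\C)$ has an abelian normal subgroup of index at most $j(k)$. Take $n\ge5$ with $n!/2>j(k)$.

Suppose that $z$ has a closed form. Move the base point slightly, so that the differential equations of the chain have holomorphic coefficients and the polynomial has $n$ distinct holomorphic roots. Let $E$ be its splitting field over $L_0=K_\Delta$, inside the field of meromorphic germs. Let $L_i$ be generated over $L_{i-1}$ by all solutions of the $i$th equation and their derivatives. Then $z\in L_r$, and $L_i/L_{i-1}$ is a Picard--Vessiot extension. Its group $G_i$ is an algebraic subgroup of $GL_k(\C)$ with fixed field $L_{i-1}$~\cite[Chap.~1]{PS}.

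We show by induction that $\Gamma_i=\Gal(EL_i/L_i)$ contains $A_n$. The field $F=EL_{i-1}\cap L_i$ is stable under $G_i$. Hence $F/L_{i-1}$ is Galois, and its group is a quotient of the component group $G_i/G_i^0$. So $\Gamma_i\cong\Gal(EL_{i-1}/F)$ is a normal subgroup of $\Gamma_{i-1}\in\{A_n,S_n\}$. If it does not contain $A_n$, it is trivial, and $\Gamma_{i-1}$ is a quotient of $G_i/G_i^0$. Some finite subgroup of $G_i$ meets every component~\cite[Lemme~5.11]{BS}, and therefore maps onto $\Gamma_{i-1}$. The image of its abelian normal subgroup is trivial, so $n!/2\le j(k)$, which is false.

Thus $\Gamma_r$ is transitive on the $n$ roots, which contradicts $z\in L_r$.
\qed\end{proof}

\begin{lemma}[Monodromy]\label{l:mono}
Let $n\ge3$, and let $g_0,\dots,g_n$ be holomorphic near $x_0$ with nonzero Wronskian at $x_0$. There is a nonempty open set $\Omega\subset\C^{n+1}$ such that for $c\in\Omega$ the function $h_c=\sum c_ig_i$ has $h_c'(x_0)\neq0$, and its local inverse is a root of a polynomial of degree $n$ with Galois group $S_n$ over $K_\Delta$, for some disc $\Delta\ni h_c(x_0)$.
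\end{lemma}
\begin{proof}
Assume $x_0=0$. Let $p(x)=x^n-nx$ and $\Delta_0=\{|y|<n\}$. The critical points of $p$ are simple, and its critical values $(1-n)\zeta$, $\zeta^{n-1}=1$, are distinct and lie in $\Delta_0$. Loops in $\Delta_0$ around them act on the roots of $p(x)=y$ by transpositions. These generate a transitive group, which is therefore $S_n$.

Let $H$ be holomorphic and uniformly close to $p$ on $|x|\le3$. Since $|p|\ge2n$ for $|x|\ge3$, Rouch\'e's theorem shows that $H(x)=y$ has exactly $n$ solutions in $|x|<3$ for each $y\in\Delta_0$. Their symmetric functions are holomorphic on $\Delta_0$. The finitely many loops above permute these solutions as they do for $p$. So the solutions are the roots of a polynomial with group $S_n$ over $K_{\Delta_0}$. Also $H(0)\in\Delta_0$ and $H'(0)\ne0$, so the local inverse of $H$ at $0$ is one of them.

By the Wronskian condition, the span of the $g_i$ contains functions $b_j(x)=x^j+O(x^{n+1})$ for $j=1$ and $j=n$. For $h=b_n-n\varepsilon^{n-1}b_1$, the function $\varepsilon^{-n}h(\varepsilon x)$ tends to $p$ uniformly on $|x|\le3$ as $\varepsilon\to0$. Fix a small $\varepsilon>0$, and let $\Omega$ be a small neighbourhood of the coefficient vector of $h$.
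\qed\end{proof}

A model only provides positive coefficients, and $\Omega$ need not contain any. We get around this with a field automorphism of $\C$, in the manner of the Lefschetz principle.

\begin{theorem}[Rigidity]\label{t:rigid}
Let $\M$ be a piecewise analytic model on $\R^d$, $d\ge2$, that is finitely parametrized or has closed forms. Then every convex member of $\M$ is PLQ, and every member whose domain is not contained in a line is convex.
\end{theorem}
\begin{proof}
Assume that $\M$ is large. For $J$ and $\varphi_0,\dots,\varphi_n$ as in Theorem~\ref{t:indep} and $c\in(0,\infty)^{n+1}$, put $\varphi_c=\sum c_i\varphi_i\in\U$.

\textbf{Case 1 (Parameters)} Suppose that the formulas have $k$ parameters, and take $n=k$. For each $c$, the member $\varphi_c(x_1)$ agrees with some $\Phi(\cdot,a)$ on an open subset $V$ of $J\times\R^{d-1}$. The $\varphi_i$ are independent on every subinterval of $J$. So $V$ contains rational points $x^0,\dots,x^k$ for which the matrix $A=(\varphi_i(x^l_1))_{l,i}$ is invertible, and $c=A^{-1}(\Phi(x^l,a))_l$. Hence $c$ lies in the image of one of countably many $C^1$ maps from open subsets of $\R^k$ to $\R^{k+1}$. These images have measure zero and cannot cover the orthant.

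\textbf{Case 2 (Closed forms)} Suppose that the closed forms have order $k$, and take $n$ from Lemma~\ref{l:galois}. Put $g_i=\varphi_i'$ and $h_c=\sum c_ig_i$. Let $\mathbb F$ be the countable field generated by the Taylor coefficients of the $g_i$ at all rational points of $J$. Choose positive $c_0,\dots,c_n$ that are algebraically independent over $\mathbb F$. The function $\psi=\varphi_c^*\in\U$ is analytic on the open interval $h_c(J)$, where $\psi'=h_c^{-1}$.

By assumption, one chain $K_0\subset\dots\subset K_r$ gives a closed form of order $k$ for $\psi'$ on a subinterval. Choose a rational $x_0\in J$ such that $y_0=h_c(x_0)$ lies in that subinterval, the equations of the chain have holomorphic coefficients at $y_0$, and the Wronskian of the $g_i$ is nonzero at $x_0$. The last two conditions exclude only isolated points. Let $\Omega$ be given by Lemma~\ref{l:mono}, and pick $c'\in\Omega$ with coordinates algebraically independent over $\mathbb F$. The isomorphism $\mathbb F(c)\to\mathbb F(c')$ that fixes $\mathbb F$ and sends $c$ to $c'$ extends to a field automorphism $\sigma$ of $\C$.

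Let $\sigma$ act on the coefficients of formal Laurent series in $Y=y-y_0$. This action preserves $\C(Y)$ and commutes with differentiation and composition. It sends the Taylor series of $h_c$ at $x_0$ to that of $h_{c'}$. It therefore sends $\psi'(y_0+Y)$ to the Taylor series of the local inverse of $h_{c'}$ at $h_{c'}(x_0)$.

The fields $\sigma K_i$ consist of convergent series. Indeed, if this holds for $\sigma K_{i-1}$, then $\sigma t_i$ is a formal power series that solves a monic linear differential equation with holomorphic coefficients, so it converges. Thus $\sigma K_0\subset\dots\subset\sigma K_r$ gives a closed form of order $k$ for the local inverse of $h_{c'}$. This contradicts Lemmas~\ref{l:galois} and~\ref{l:mono}.
\qed\end{proof}

The convex PLQ functions satisfy both hypotheses of Theorem~\ref{t:rigid}, and the second model of Section~\ref{s:pre} shows that the exception for lines is needed. The following example shows that radicals can fail right after the biconjugate.

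\begin{example}
Over the triangle with vertices $(0,0)$, $(1,0)$, $(1,4)$, the convex envelope of $y(y+4-4x)$ is $y^2/x$. Indeed, the latter is a convex minorant, and it is affine on each segment from the origin to the edge $x=1$, at whose ends the two functions agree. By reflection, $y^2/(1-x)$ is also such an envelope. Add these two envelopes and $x^2/2+I_{\{y=1\}}$. The conjugate of the sum is $s_2+\varphi^*(s_1)$, where
\[
\varphi(x)=\frac{x^2}{2}+\frac1x+\frac1{1-x}\quad\text{on }[1/4,3/4].
\]
The rational function $\varphi'$ has degree $5$. With $p=x(1-x)$ we have
\[
\varphi''=\frac{p^3-6p+2}{p^3},\qquad \Big(\varphi'-\frac12\Big)^2=\Big(\frac14-p\Big)\Big(1+\frac2{p^2}\Big)^2 .
\]
At the three roots of the cubic, the last expression is approximately $4.8$, $-30.1$ and $-3.9$. So the finite critical values of $\varphi'$ come from six simple critical points and are distinct. The monodromy group is transitive and generated by transpositions, hence it is $S_5$. The strictly convex piece of $\varphi^*$ cannot be expressed by radicals.
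\end{example}

\section{The closure of the PLQ functions}\label{s:closure}
In this section $d=2$, and $\M$ is a model that either is closed under maxima or contains the nonconvex PLQ function
\[
\kappa(s)=\min\{1,\ \|s\|_1\}.
\]
A function is \emph{locally in} $\U$ (or $\M$) if its restriction to some closed interval (or rectangle) centred at the origin is in $\U$ (or $\M$). A germ is \emph{algebraic} if it is analytic and satisfies a nonzero polynomial equation $A(x,u(x))=0$.

\begin{lemma}[Positive part]\label{l:pos}
If $H\in\M$ is convex with compact domain, then $\max\{H,0\}\in\M$.
\end{lemma}
\begin{proof}
We may assume that $\kappa\in\M$ and $\min H=-c<0$. After scaling $H$, the diameter of $\dom H$ is at most $c$. The conjugate of
\[
H^*+c\kappa-c=\min\{H^*,\ H^*+c\|\cdot\|_1-c\}
\]
is $\max\{H(x),\ c+\min_{\|z-x\|_\infty\le c}H(z)\}$. The second term vanishes on $\dom H$.
\qed\end{proof}

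An exact penalty now lets us restrict a member to a curve.

\begin{lemma}[Substitution]\label{l:subst}
Let $F,H\in\M$ be convex, with the same polygon $Q$ as domain, and let $J$ be the projection of $Q$ on the first axis. Let $v:J\to\R$ have its graph in $Q$, with $H(x,v(x))=0$. Suppose that for some $L,\mu>0$ and all $x\in J$, the function $F(x,\cdot)$ is nondecreasing and $L$-Lipschitz on its domain, and $H(x,y)\ge\mu(v(x)-y)$ for $y\le v(x)$. Then $x\mapsto F(x,v(x))$, with domain $J$, is in $\U$.
\end{lemma}
\begin{proof}
For fixed $x$, the member $F+(L/\mu)\max\{H,0\}$ attains its minimum at $y=v(x)$. Apply Lemma~\ref{l:lines}(c).
\qed\end{proof}

In particular, suppose that $F$ and $H$ are smooth and locally in $\M$, that $H_y(0)<0<F_y(0)$, and that $v$ is smooth with $v(0)=0$ and $H(x,v(x))=0$. Then $F(x,v(x))$ is locally in $\U$.

\begin{corollary}[Composition]\label{c:comp}
Let $W\in\U$ be nondecreasing and Lipschitz with domain $[0,\delta]$, and let $v\in\U$ have domain $[0,\varepsilon]$, where $\varepsilon\le1$.
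\begin{enumerate}
\item[(a)] If $0\le v\le\delta$ on $[0,\varepsilon]$, then $W\circ v\in\U$.
\item[(b)] If $0\le v(x)\le\delta x$ on $[0,\varepsilon]$, then $xW(v(x)/x)$, extended by $0$ at $x=0$, is in $\U$.
\item[(c)] For every rational $\alpha\ge1$, the restriction of $x^\alpha$ to $[0,1]$ is in $\U$.
\end{enumerate}
\end{corollary}
\begin{proof}
We use Lemma~\ref{l:subst} with $H=v(x)-y$. For (a) take $F=W(y)$.

For (b) take $F=xW(y/x)$ on the triangle $T=\{0\le x\le1,\ 0\le y\le\delta x\}$, restricted afterwards to $x\le\varepsilon$. We must check that $F\in\M$. We have $F^*(s)=\max\{0,s_1+W^*(s_2)\}$, so $F^*+I_B\in\M$ for every square $B$ by Lemma~\ref{l:pos}. At $(x,\theta x)\in T$, the function $F$ has the subgradient $(W(\theta)-\theta p,\,p)$ for any $p\in\partial W(\theta)$, and $p$ can be chosen bounded. Hence $F=(F^*+I_B)^*+I_T$ for large $B$.

For (c), with $W(t)=t^2$, parts (a) and (b) turn $x^n$ into $x^{2n}$ and $x^{2n-1}$. This gives all positive integer exponents. Conjugation gives the exponents $(j+1)/j$, and every rational $\alpha>1$ is a product of these, so (a) applies.
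\qed\end{proof}

\begin{proposition}[Polynomials]\label{p:poly}
Every bivariate polynomial with positive definite Hessian at the origin is locally in $\M$.
\end{proposition}
\begin{proof}
Let $(C_n)$ be the statement that $x^2+\lambda x^n$ is locally in $\U$ for every $\lambda\in\R$. Statements $(C_3),\dots,(C_n)$ imply the proposition for degree at most $n$. Indeed, write the polynomial as $q+\sum\lambda_i\ell_i^{n_i}$, with $q$ quadratic, $\ell_i$ nonzero linear forms and $3\le n_i\le n$. It equals
\[
\Big(q-\varepsilon\sum\ell_i^2\Big)+\varepsilon\sum\Big(\ell_i^2+\frac{\lambda_i}{\varepsilon}\ell_i^{n_i}\Big),
\]
and the first term is convex for small $\varepsilon>0$.

For $\lambda\ne0$, $x^2+\lambda x^3$ differs from $\lambda(x+1/(3\lambda))^3$ by an affine function. So $(C_3)$ follows from Corollary~\ref{c:comp}(c) and affine substitutions. For $n\ge4$ we use induction, with $H=x^2-y$ and
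\[
F=\tfrac12(x^2+y)+y(y-x^2)+\lambda x^{n-2}y .
\]
This $F$ has degree at most $n-1$, a positive definite Hessian at $0$, and $F_y(0)>0$. Since $F(x,x^2)=x^2+\lambda x^n$, Lemma~\ref{l:subst} gives $(C_n)$.
\qed\end{proof}

To reach algebraic functions, we convexify their defining equation by adding a multiple of its square, as for augmented Lagrangians (compare~\cite{HN}).

\begin{proposition}[Regular points]\label{p:reg}
Every algebraic germ $u$ at $0$ with $u''(0)>0$ is locally in $\U$.
\end{proposition}
\begin{proof}
Let $A(x,z)$ be irreducible with $A(x,u(x))=0$, and let $e<\infty$ be the order of $A_z(x,u(x))$ at $0$. Take $N>e$ with $N\ge3$. Write $u=p+x^Nv$, where $p$ is the Taylor polynomial of degree $N$, so that $v(0)=0$. Then
\[
A(x,p+x^Ny)=A(x,p)+A_z(x,p)\,x^Ny+x^{2N}y^2B(x,y)
\]
for a polynomial $B$. Here $A_z(x,p)$ has order $e$, and setting $y=v(x)$ shows that $A(x,p)=O(x^{N+e+1})$. Dividing by a constant multiple of $x^{N+e}$ gives a polynomial $P$ with $P(x,v(x))=0$ and $P_y(0)=-1$. Replacing $v$, $p$ and $P$ by $v+cx^2$, $p-cx^{N+2}$ and $P(x,y-cx^2)$, we may also assume $v''(0)>0$. Put
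\[
H=P+MP^2,\qquad F=p(x)+x^Ny-\varepsilon P+MP^2 .
\]
The vector $(1,v'(0))$ spans the kernel of $\nabla P(0)$. On it, the Hessian forms of $H$ and $F$ at $0$ take the values $v''(0)$ and $u''(0)-\varepsilon v''(0)$. Fix $\varepsilon>0$ so that both are positive. The term $MP^2$ contributes $2M\nabla P\nabla P^T$, so both Hessians are positive definite for large $M$. By Proposition~\ref{p:poly}, $F$ and $H$ are locally in $\M$. Since $H_y(0)=-1$, $F_y(0)=\varepsilon$ and $F(x,v(x))=u(x)$, Lemma~\ref{l:subst} applies.
\qed\end{proof}

\begin{proposition}[Singular points]\label{p:sing}
Let $\alpha>1$ and $0<\gamma\le\min\{1,\alpha-1\}$ be rational, and let $u$ be an algebraic germ with $u(0)>0$. The restriction of $\varphi(x)=x^\alpha u(x^\gamma)$ to some interval $[0,\varepsilon]$ is in $\U$.
\end{proposition}
\begin{proof}
Writing $u=(u/2+Kt)+(u/2-Kt)$ with $K$ large, we may assume $u'(0)\neq0$.

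\textbf{Case 1 ($u'(0)>0$)} This case only uses $0<\gamma\le\alpha-1$. Let $\beta=\alpha/(1+\gamma)\ge1$ and $W(t)=t\,u(t)^{1/\beta}$. This germ is algebraic with $W'(0)>0$ and $W''(0)>0$, so it is locally in $\U$ by Proposition~\ref{p:reg}. Corollary~\ref{c:comp}(b) with $v=x^{1+\gamma}$ puts $xW(x^\gamma)=\varphi^{1/\beta}$ in $\U$ on a small interval $[0,\varepsilon]$. We then compose with $t^\beta$.

\textbf{Case 2 ($u'(0)<0$)} The function $\varphi$ is strictly convex on a small interval $[0,\varepsilon]$, and we pass to its conjugate. Put $t=x^\gamma$, $A(t)=\alpha u(t)+\gamma tu'(t)$, $\alpha'=\alpha/(\alpha-1)$ and $\gamma'=\gamma/(\alpha-1)$. For $s=\varphi'(x)=x^{\alpha-1}A(t)$ we have
\[
s^{\gamma'}=tA(t)^{\gamma'},\qquad \varphi^*(s)=s^{\alpha'}\,\big(A(t)-u(t)\big)A(t)^{-\alpha'} .
\]
The first equation is an increasing algebraic change of variable at $0$. Hence $\varphi^*(s)=s^{\alpha'}\tilde u(s^{\gamma'})$ with $\tilde u$ algebraic and $\tilde u(0)>0$. The logarithmic derivative of $(A-u)A^{-\alpha'}$ at $t=0$ is
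\[
\Big(\frac{\alpha+\gamma-1}{\alpha-1}-\frac{\alpha+\gamma}{\alpha-1}\Big)\frac{u'(0)}{u(0)}>0,
\]
so $\tilde u'(0)>0$. Also $\gamma'\le\alpha'-1$ because $\gamma\le1$. By Case 1, the restriction of $\varphi^*$ to some $[0,\varepsilon']$ is in $\U$. Its conjugate equals $\varphi$ for small $x\ge0$.
\qed\end{proof}

It remains to assemble the local pieces.

\begin{theorem}[Semialgebraic closure]\label{t:closure}
Let $\M$ be the smallest model on $\R^2$ that contains all PLQ functions with convex domain, or the smallest that contains $\kappa$, or the smallest that is closed under maxima. Let $\varphi$ be convex and Lipschitz on a compact interval, and $+\infty$ elsewhere. Then $x\mapsto\varphi(x_1)$ belongs to $\M$ if and only if $\varphi$ is semialgebraic.
\end{theorem}
\begin{proof}
The semialgebraic model of Section~\ref{s:pre} contains $\M$, which proves one implication.

Conversely, let $\varphi$ be semialgebraic. Take a point of its domain other than the right endpoint, move it to $0$, and subtract the right tangent line, whose slope is finite. By Puiseux's theorem, for small $x\ge0$ the result is either zero or $x^\alpha u(x^{1/q})$, with $\alpha>1$ rational and $u$ algebraic, $u(0)>0$. Replacing $q$ by a multiple, we may assume $1/q\le\alpha-1$, so Proposition~\ref{p:sing} applies. Left neighbourhoods are handled by reflection. By compactness, $\dom\varphi$ splits into finitely many closed intervals on each of which the restriction of $\varphi$ is in $\U$.

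We glue two adjacent intervals $[a,b]$ and $[b,c]$ at a time. After subtracting a supporting line, $\varphi\ge\varphi(b)=0$. The function $\varphi(\min\{x,b\})$ is the infimal convolution of $\varphi+I_{[a,b]}$ with $I_{[0,\infty)}$, once restricted to $x\ge a$. It is the conjugate of a sum of conjugates, so it is in $\U$. The same holds for $\varphi(\max\{x,b\})$ restricted to $x\le c$. The sum of the two is $\varphi+I_{[a,c]}$.
\qed\end{proof}

Sums, positive multiples, maxima and conjugates preserve the second-order cone representability of epigraphs of convex functions~\cite[Sect.~1]{Scheiderer}. The third version of Theorem~\ref{t:closure} thus also gives a new proof of Scheiderer's theorem for the epigraphs of such functions $\varphi$.

\section{Conclusion and future work}\label{s:conc}
Formulas for a fixed number of operations, such as those of~\cite{Locatelli,KL}, cannot be completed to a piecewise analytic model that is finitely parametrized or has closed forms. Moreover, an exact toolbox for nonconvex bivariate PLQ functions must be able to store every convex Lipschitz semialgebraic function on a compact interval. Implicit semialgebraic representations are therefore the natural choice for exact computation, and convex PLQ approximation remains available when exactness is not required.

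Three questions are left open. Our closed forms do not include arbitrary nestings of the Lambert $W$ function or of the Gamma function, although fixed formulas that involve them are covered by the finitely parametrized case. Theorem~\ref{t:closure} describes members that depend on one variable, and we do not know which bivariate convex semialgebraic functions are generated. Finally, Theorem~\ref{t:rigid} applies to the model generated by any one nonconvex PLQ function with a two-dimensional convex domain, such as $x_1x_2$ over a triangle, but we do not know whether every such function can replace $\kappa$ in Theorem~\ref{t:closure}.

\end{document}
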